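# Two Neurons Suffice: Exact Representation of Operators between Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we show that the error in the universal approximation theorem for neural operators can be made exactly zero. We use the architecture of He, Liu and Xu, whose neurons are Sobolev spaces and whose weights are bounded linear operators. Let the neurons be $H^1(\Omega)$ in dimension $d\ge2$, and let $\sigma$ be any locally Lipschitz, non-polynomial activation, such as GELU or ReLU. Then every continuous operator on a compact set equals $\mathcal W^3\sigma(\mathcal W^2\sigma(\mathcal W^1u+\mathcal B^1)+\mathcal B^2)$. Each hidden layer has one neuron, the first layer does not depend on the target, and the weight norms are controlled by the supremum of the target. For Lipschitz $\sigma$, we also characterize the operators that networks of arbitrary depth and width represent on a weakly compact set, such as a closed ball. Two neurons represent all of them. One hidden layer is insufficient for every activation and width. For smooth non-polynomial activations and neurons $H^r(\Omega)$ with $r\ge1$, exact representation holds if and only if $r\le d/2$.

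## 1 Introduction

Many tasks involving partial differential equations (PDEs) require repeated evaluation of a map from coefficients or sources to solutions. Neural operators are trainable models of such maps. He, Liu and Xu (2024) formulated them as fully connected networks in which a neuron is a function space, a weight is a bounded linear operator, and a bias is a function. They proved that one hidden layer approximates any continuous operator between Sobolev spaces, on a compact set, to any accuracy $\epsilon>0$. The number of neurons depends on the target, the set and $\epsilon$.

Their proof uses only constant functions inside each neuron. This leaves open which operators the architecture can express when its neurons are used in full. We answer this question, with the following contributions.

- **Exact representation.** Two hidden layers with one neuron each represent every continuous operator on a compact set with zero error, using a fixed standard activation (Theorem 3.4).
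- **A characterization beyond compact sets.** On weakly compact sets, the representable operators are exactly the weakly continuous ones that satisfy a Lipschitz bound along weakly convergent sequences. Further layers and neurons add nothing (Theorems 3.4 and 3.5).
- **Sharpness.** Zero error is impossible in general with one hidden layer (Theorem 3.1). For smooth activations and neurons $H^r(\Omega)$ with $r>d/2$, it is impossible in general at any depth (Theorem 3.6).

## 2 Background and related work

**Neural operators.** Universal approximation of operators goes back to Chen and Chen (1995). It has been proved for kernel architectures (Kovachki et al., 2023), for architectures whose only nonlocal operation is an average (Lanthaler et al., 2023), and for deep networks of constant width (Yu et al., 2021). The closest result to ours is the theorem of He et al. (2024). Chen, He and Tai (2026) extend that framework to continuous depth and convolutional weights. Korolev (2022) studies Banach-valued networks, and Cuchiero et al. (2023) treat non-compact inputs in weighted norms. Sonoda et al. (2026) obtain exact integral representations of targets given by suitable Fourier integrals, and they approximate general targets. For a general continuous operator, all of these results leave a positive error.

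**Exact representation.** The theorem of Kolmogorov (1957) represents continuous functions of finitely many variables exactly, but its outer nonlinearities depend on the target. Finite ReLU networks can be reduced exactly to two hidden layers (Brunck et al., 2026), but they express only piecewise linear functions. Obstructions for one hidden layer are known for linear superpositions (Vitushkin and Henkin, 1967) and for infinitely wide ReLU networks of finite norm (Ongie et al., 2020). Theorem 3.1 belongs to this tradition. To our knowledge, no earlier result represents all continuous operators exactly at finite depth with a fixed standard activation.

**Composition operators and other tools.** The map $v\mapsto\sigma(v)$ on Sobolev spaces has an extensive theory (Moser, 1966; Marcus and Mizel, 1979; Bourdaud and Meyer, 1991). In that theory, a plateau carrying a small, fast oscillation is a standard test function for deriving necessary conditions on $\sigma$; see Runst and Sickel (1996, Chapter 5). We use such functions as computing elements. We also borrow the difference quotient argument of Leshno et al. (1993), the blocking technique of Johnson and Zippin (1972), Khintchine's inequality, and the residual iteration familiar from the open mapping theorem and Kolmogorov's theorem.

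## 3 Exact representation by neural operators

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $\mathcal X=H^s(\Omega)$ and $\mathcal Y=H^r(\Omega)$ with real $r\ge1$. We use only that $\mathcal X$ is a separable, infinite-dimensional Hilbert space. Its closed unit ball is $\mathbb B$.

We write $\|\cdot\|_t$ for the norm of $H^t(\mathbb R^d)$ defined by the Fourier transform. The space $\mathcal Y$ consists of restrictions to $\Omega$ and carries the quotient norm. Euclidean and $\ell^2$ norms are written $|\cdot|$, and activations act pointwise.

### 3.1 Shallow neural operators

A shallow neural operator with $n$ neurons is
$$
\mathcal O(u)=\sum_{i=1}^n\mathcal A_i\,\sigma(\mathcal W_iu+\mathcal B_i),\qquad \mathcal W_i\in\mathcal L(\mathcal X,\mathcal Y),\quad \mathcal A_i\in\mathcal L(\mathcal Y,\mathcal Y),\quad \mathcal B_i\in\mathcal Y. \tag{1}
$$
A network *represents* $\mathcal O^*$ on $\mathcal C\subset\mathcal X$ if, for every $u\in\mathcal C$, each neuron has its value in $\mathcal Y$ and $\mathcal O(u)=\mathcal O^*(u)$.

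He et al. (2024) show that the networks (1) approximate every continuous operator uniformly on compact sets when $\sigma$ is continuous and non-polynomial. Their error cannot be removed within this class.

**Theorem 3.1.** *There are a finite-dimensional compact set $\mathcal C\subset\mathcal X$ and a continuous operator $\mathcal O^*:\mathcal X\to\mathcal Y$ that no network (1) represents on $\mathcal C$, for any $n$ and any $\sigma\in C(\mathbb R)$.*

**Sketch of the proof:** A finite difference of a neuron depends on only a bounded number of linear functionals of $u$. Integrating a neuron against a radial oscillation in $u$ therefore produces cancellation in $\mathcal Y$ at a fixed rate. A generic continuous function does not cancel at that rate. See Appendix A.

### 3.2 Deep neural operators

A deep neural operator is
$$
h^0=u,\qquad h^\ell=\sigma(\mathcal W^\ell h^{\ell-1}+\mathcal B^\ell)\in\mathcal Y^{n_\ell}\quad(\ell=1,\dots,L),\qquad \mathcal O(u)=\mathcal W^{L+1}h^L\in\mathcal Y, \tag{2}
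$$
with bounded linear weights and with $\mathcal B^\ell\in\mathcal Y^{n_\ell}$. It is *bounded on $\mathcal C$* if all arguments of $\sigma$ are bounded in $L^\infty(\Omega)$, uniformly for $u\in\mathcal C$.

Since our neurons take non-constant values, we need more regularity of $\sigma$ than the continuity assumed by He et al.

**Assumption 3.2.** The activation $\sigma$ is locally Lipschitz and non-polynomial, and $\sigma(v)\in\mathcal Y$ for all $v\in\mathcal Y\cap L^\infty(\Omega)$. In addition, one of the following holds:

- (a) $r\le d/2$;
- (b) $\sigma$ has a corner, that is, a point where both one-sided derivatives exist and differ.

The condition $\sigma(v)\in\mathcal Y$ is automatic for $r=1$. It holds for every $r$ if $\sigma\in C^{\lceil r\rceil}$ (Appendix D). It holds for ReLU if $r<3/2$, because $v\mapsto|v|$ then preserves $H^r(\mathbb R^d)$ (Bourdaud and Meyer, 1991). Thus GELU and tanh are covered for $1\le r\le d/2$, and ReLU is covered for $1\le r<3/2$ in every dimension.

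**Definition 3.3.** Let $\mathcal C\subset\mathcal X$ be weakly compact. An operator $\mathcal O^*:\mathcal C\to\mathcal Y$ is *asymptotically Lipschitz* with constant $\Lambda\ge0$ if $u_n\rightharpoonup u$ in $\mathcal C$ implies
$$
\mathcal O^*(u_n)\rightharpoonup\mathcal O^*(u)\qquad\text{and}\qquad \limsup_n\|\mathcal O^*(u_n)-\mathcal O^*(u)\|_{\mathcal Y}\le\Lambda\limsup_n\|u_n-u\|_{\mathcal X}. \tag{3}
$$

Such an operator has weakly compact, hence bounded, range. On a norm compact set, weak and strong convergence coincide. There, **every continuous operator** satisfies (3) with $\Lambda=0$.

**Theorem 3.4 (main result).** *Under Assumption 3.2, there are $\mathcal W^1\in\mathcal L(\mathcal X,\mathcal Y)$, $\mathcal B^1\in\mathcal Y$ and $C>0$, depending only on $\sigma,\mathcal X,\mathcal Y$, with the following property. Let $\mathcal C\subset\mathbb B$ be weakly compact, and let $\mathcal O^*:\mathcal C\to\mathcal Y$ be asymptotically Lipschitz with constant $\Lambda$. Then there are $\mathcal W^2,\mathcal W^3\in\mathcal L(\mathcal Y,\mathcal Y)$ and $\mathcal B^2\in\mathcal Y$ such that*
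$$
\mathcal O^*(u)=\mathcal W^3\sigma\big(\mathcal W^2\sigma(\mathcal W^1u+\mathcal B^1)+\mathcal B^2\big)\qquad\text{for all }u\in\mathcal C. \tag{4}
$$
*This network is bounded on $\mathcal C$, its neurons take values in $\mathcal Y$ there, and*
$$
\|\mathcal W^2\|+\|\mathcal B^2\|_{\mathcal Y}\le C,\qquad \|\mathcal W^3\|\le C\Big(\sup_{u\in\mathcal C}\|\mathcal O^*(u)\|_{\mathcal Y}+\Lambda\Big).
$$

For a set in the ball of radius $R$, replace $\mathcal W^1$ by $\mathcal W^1/R$ and $\Lambda$ by $R\Lambda$. In particular, every continuous operator has the form (4) on every compact set.

**Sketch of the proof:** The first neuron approximates all weakly continuous functionals, although reading them off may require linear functionals of very large norm. The second neuron contains infinitely many switches that respond to arbitrarily small signals, and these absorb the large norms. Finitely many switches approximate one finite-dimensional block of $\mathcal O^*$. Condition (3) makes the costs of the blocks square summable. A second family of switches removes the residual. See Section 4 and Appendices B and C.

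Condition (3) is also necessary.

**Theorem 3.5.** *Suppose that a network (2) represents $\mathcal O^*$ on a weakly compact set $\mathcal C$. Then $\mathcal O^*$ is asymptotically Lipschitz in each of the following cases:*

1. *$r=1$ and $\sigma$ is Lipschitz;*
2. *$\sigma\in C^{\lfloor r\rfloor+1}(\mathbb R)$ and the network is bounded on $\mathcal C$.*

For smooth activations, the restriction $r\le d/2$ cannot be relaxed.

**Theorem 3.6.** *Let $r>d/2$ and $\sigma\in C^{\lceil r\rceil}(\mathbb R)$. For every infinite compact set $\mathcal C\subset\mathcal X$, there is a continuous operator that no network (2) represents on $\mathcal C$.*

Both theorems are proved in Appendix D.

**Corollary 3.7.**

1. *Let $r=1$ and $d\ge2$, and let $\sigma$ be Lipschitz and non-affine. For an operator on a weakly compact set, the following are equivalent: it is represented by some network (2); it is represented by a network (4); it is asymptotically Lipschitz.*
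2. *Let $\sigma\in C^{\lceil r\rceil}(\mathbb R)$. The networks (2) represent every continuous operator on every compact set if and only if $\sigma$ is non-polynomial and $r\le d/2$. In that case, the least sufficient number of hidden layers and the least sufficient total number of neurons are both two.*

*Proof.* Only the exclusion of polynomials remains. For polynomial $\sigma$, each hidden state along a segment $t\mapsto tu_0$ is a polynomial in $t$. Its coefficients lie in $\mathcal Y^{n_\ell}$ by Lagrange interpolation. The output is therefore polynomial in $t$, which fails for general continuous targets. ∎

## 4 Construction of the weights

**Motivation.** Let $\phi$ equal $1$ on a small ball. If $r\le d/2$, the ball and $\phi$ can be chosen so that $\|\phi\|_r$ is arbitrarily small. Let $b$ oscillate inside that ball, with small amplitude and with $H^r$ norm of order one. On the ball,
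$$
\sigma(t\phi+zb)\approx\sigma(t)+\sigma'(t)\,zb .
$$
A control $t\phi$ of negligible norm thus changes the gain applied to a signal $zb$ of norm about $|z|$. A corner of $\sigma$ has the same effect in any dimension. The three lemmas below make this precise. They are proved in Appendix B.

Assumption 3.2 holds throughout this section. Fix $c\in\mathbb R$ such that $\sigma$ is not a polynomial on any neighborhood of $c$. Such a point exists because a locally polynomial function on $\mathbb R$ is a polynomial. In case (b), take $c$ to be a corner.

### 4.1 Switches inside one neuron

**Lemma 4.1.** *There is $C_0\ge1$ such that for every $\gamma>0$ there is $\rho=\rho(\gamma)\in(0,1]$ with the following property. For every open ball $Q\subset\Omega$ and all $\delta,\nu_0>0$, there are $\nu\ge\nu_0$ and $a,\phi,b,\beta\in C_c^\infty(Q)$ such that:*

- **(S1)** *$\|a\|_r+\|\phi\|_r\le\delta$ and $\|a\|_{L^\infty}+\|\phi\|_{L^\infty}+\|b\|_{L^\infty}\le C_0$.*
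- **(S2)** *$\|b\|_{r\pm1}\le C_0\nu^{\pm1}$ and $\|\beta\|_{-r\pm1}\le C_0\nu^{\pm1}$.*
- **(S3)** *For $|z|\le1$, the continuous function $\Theta(t,z)=\int_\Omega\sigma(c+a+t\phi+zb)\,\beta\,dx$ satisfies*
$$
|\Theta(t,z)|\le C_0|z|\quad\text{if }|t|\le2,\qquad\qquad |\Theta(t,z)\mp z|\le\gamma\quad\text{if }|t\mp1|\le\rho .
$$

We call $(a,\phi,b,\beta)$ a *switch* with frequency $\nu$. It is essential that $\rho$ does not depend on $\delta$.

A finite or infinite sequence of switches is *lacunary* if $\nu_{j+1}\ge2\nu_j$. For such a sequence, Appendix B shows that
$$
\Big\|\sum_jz_jb_j\Big\|_r\le2C_0|z|\quad(z\in\ell^2),\qquad \Big|\Big(\int_\Omega v\beta_j\Big)_j\Big|\le2C_0\|v\|_{\mathcal Y}\quad(v\in\mathcal Y). \tag{5}
$$

### 4.2 Architecture of the two layers

Fix an orthonormal basis $(e_j)_{j\ge1}$ of $\mathcal X$ and write $u_j=(u,e_j)$. The first layer retains the coordinates of $u$ up to small errors, and it supplies a dense family of nonlinear functionals.

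**Lemma 4.2.** *There are $\mathcal W^1\in\mathcal L(\mathcal X,\mathcal Y)$, $\mathcal B^1\in\mathcal Y$ and $T\in\mathcal L(\mathcal Y,\ell^2)$ such that $\mathcal W^1u+\mathcal B^1$ is uniformly bounded in $L^\infty$ for $u\in\mathbb B$, and $h(u)=\sigma(\mathcal W^1u+\mathcal B^1)\in\mathcal Y$ satisfies the following.*

- **(H1)** *Each coordinate of $\xi(u)=Th(u)$ is weakly continuous on $\mathbb B$, and $|\xi_j(u)-u_j|\le2^{-j}$.*
- **(H2)** *Let $\mathcal C\subset\mathbb B$ be weakly compact. Every weakly continuous function $\mathcal C\to\mathbb R$ is a uniform limit of weakly continuous functions $\lambda\circ h$ with $\lambda\in\mathcal Y^*$.*

The second layer is assembled from finite blocks. The norm bounds on $U$ and $V$ below depend neither on the dimensions nor on the accuracy.

**Lemma 4.3.** *Let $\mathcal C\subset\mathbb B$ be weakly compact, let $E\subset\mathcal Y$ be a finite-dimensional subspace, and let $\mu>0$. Let $g:\mathcal C\to\mathbb R^n$ and $f:\mathcal C\to E$ be weakly continuous, with*
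$$
|g(u)|\le1,\qquad \|f(u)\|_{\mathcal Y}\le\mu|g(u)|.
$$
*For every ball $Q\subset\Omega$ and all $\epsilon,\nu_0>0$, there exist*

- *a finite lacunary family of switches, indexed by $I$, in disjoint balls inside $Q$ and with frequencies at least $\nu_0$;*
- *functionals $\lambda_i\in\mathcal Y^*$ with $|\lambda_i(h(u))|\le2$ on $\mathcal C$ and $\sum_{i\in I}(\|a_i\|_r+\|\lambda_i\|\|\phi_i\|_r)\le\epsilon$;*
- *a linear isometry $U:\mathbb R^n\to\mathbb R^I$ and a linear map $V:\mathbb R^I\to E$ with $\|V\|\le3\mu$,*

*such that*
$$
\tilde f(u)=V\Big(\Theta_i\big(\lambda_i(h(u)),(Ug(u))_i\big)\Big)_{i\in I} \tag{6}
$$
*is weakly continuous and $\sup_{\mathcal C}\|f-\tilde f\|_{\mathcal Y}\le\epsilon$.*

## 5 Examples

**General setting.** Let $d\in\{2,3\}$ and $\mathcal Y=H^1(\Omega)$, and let $\sigma$ be GELU or ReLU.

**Darcy.** Fix $f\in H^{-1}(\Omega)$ and $s>0$. Let $\mathcal C$ consist of the coefficients $a$ with $\|a\|_{H^s}\le R$ and $0<a_{\min}\le a\le a_{\max}$. This set is closed, bounded and convex, hence weakly compact. Let $\mathcal O^*(a)=v\in H_0^1(\Omega)$ solve $-\nabla\cdot(a\nabla v)=f$. If $a_n\rightharpoonup a$ in $\mathcal C$, then $a_n\to a$ in $L^2$, and dominated convergence gives
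$$
a_{\min}\|\nabla(v_n-v)\|_{L^2}\le\|(a_n-a)\nabla v\|_{L^2}\to0 .
$$
Thus (3) holds with $\Lambda=0$. The Darcy operator is a two-neuron network on all of $\mathcal C$.

**A semilinear equation.** Let $\mathcal X=H^{-1}(\Omega)$, with the norm dual to $\|\nabla\cdot\|_{L^2}$. Let $\mathcal O^*(f)=v\in H_0^1(\Omega)$ solve $-\Delta v+v^3=f$. This operator is Lipschitz by monotonicity. It is weakly sequentially continuous by uniqueness and the compact embedding $H_0^1\subset L^4$. Hence it has the form (4) on $\mathbb B$.

Its range on $\mathbb B$ is not relatively compact. Indeed, if $v_n\rightharpoonup0$ in $H_0^1$ and $\|\nabla v_n\|_{L^2}=1/2$, then $-\Delta v_n+v_n^3\in\mathbb B$ for large $n$. Consequently, models with a finite-dimensional output space cannot even approximate this operator uniformly on $\mathbb B$.

**An operator that is not representable.** For $y_0\ne0$, the Lipschitz map $u\mapsto\|u\|_{\mathcal X}\,y_0$ is not weakly continuous on $\mathbb B$. By Theorem 3.5, no network represents it there.

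## Conclusion

Under Assumption 3.2, two Sobolev-space neurons represent every continuous operator on a compact set exactly, and one hidden layer cannot do so. For $H^1$ neurons in dimension $d\ge2$ and Lipschitz non-affine activations, condition (3) describes the whole class of deep neural operators on weakly compact sets.

These results concern general bounded linear weights. The construction uses arbitrarily fine spatial scales, so it gives no finite parameter count and does not cover weights restricted to multigrid form. It remains open how much of this expressive power survives on a mesh of given size.

## References

- G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.* 97, 1991.
- F. Brunck, C. Hertrich, K. Ruess, J. Stade and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.
- S. Chen, J. He and X.-C. Tai. Neural flow operators can approximate any operator: abstract frameworks and universal approximations. arXiv:2605.22557, 2026.
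- T. Chen and H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. *IEEE Trans. Neural Netw.* 6, 1995.
- C. Cuchiero, P. Schmocker and J. Teichmann. Global universal approximation of functional input maps on weighted spaces. arXiv preprint, 2023.
- J. He, X. Liu and J. Xu. MgNO: Efficient parameterization of linear operators via multigrid. *ICLR*, 2024. arXiv:2310.19809.
- W. B. Johnson and M. Zippin. On subspaces of quotients of $(\sum G_n)_{\ell_p}$ and $(\sum G_n)_{c_0}$. *Israel J. Math.* 13, 1972.
- A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.
- Y. Korolev. Two-layer neural networks with values in a Banach space. *SIAM J. Math. Anal.* 54, 2022.
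- N. Kovachki, Z. Li, B. Liu, K. Azizzadenesheli, K. Bhattacharya, A. Stuart and A. Anandkumar. Neural operator: learning maps between function spaces with applications to PDEs. *JMLR* 24, 2023.
- S. Lanthaler, Z. Li and A. M. Stuart. Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221, 2023.
- M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
- M. Marcus and V. J. Mizel. Every superposition operator mapping one Sobolev space into another is continuous. *J. Funct. Anal.* 33, 1979.
- J. Moser. A rapidly convergent iteration method and non-linear partial differential equations I. *Ann. Scuola Norm. Sup. Pisa* 20, 1966.
- G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.
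- T. Runst and W. Sickel. *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations.* De Gruyter, 1996.
- S. Sonoda, L. Galimberti, Y. Xu, I. Ishikawa and M. Ikeda. Constructive universal approximation by infinite-dimensional neural networks via Gaussian-weighted ridgelet transform. arXiv:2610.24293, 2026.
- E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.
- A. Yu, C. Becquey, D. Halikias, M. E. Mallory and A. Townsend. Arbitrary-depth universal approximation theorems for operator neural networks. arXiv:2109.11354, 2021.

## Appendix A. Proof of Theorem 3.1

Write $r=m+\vartheta$ with $m=\lfloor r\rfloor$, and put $N=2^{m+1}+1$. Let $\mathcal C$ be the closed unit ball of an $N$-dimensional subspace of $\mathcal X$, which we identify with $\mathbb R^N$.

**1. Oscillatory test functions.** Let $D\subset\mathcal C$ be a closed ball with center $z_0$, and put $\psi_k(z)=\cos(k|z-z_0|^2)$. Average $\psi_k$ over each chord of $D$ parallel to a given direction. Each average has the form
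$$
\frac1{2l}\int_{-l}^l\cos\big(k(t^2+\tau^2)\big)\,d\tau ,
$$
which tends to zero as $k\to\infty$ because the Fresnel integrals are bounded. By dominated convergence, the $L^2(D)$ norm of the averaged function tends to zero. By rotational symmetry, this norm does not depend on the direction. Let $\eta_k$ be the larger of this norm and $1/k$.

A continuous function $g$ of at most $N-1$ linear functionals of $z$ is constant in some direction. For such $g$, the Cauchy–Schwarz inequality gives
$$
\Big|\int_Dg\psi_k\Big|\le\eta_k\|g\|_{L^2(D)}. \tag{7}
$$
Taking $g=1$, we find $\int_D\psi_k^2=\frac12|D|+\frac12\int_D\psi_{2k}\to\frac12|D|$.

**2. Choice of the target.** By Step 1, the functionals $f\mapsto\eta_k^{-1}\int_Df\psi_k$ on $C(\mathcal C)$ have unbounded norms. By the Banach–Steinhaus theorem, they stay bounded only on a meager set of functions $f$. Hence there is one $f\in C(\mathcal C)$ such that
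$$
\sup_k\eta_k^{-1}\Big|\int_Df\psi_k\Big|=\infty \tag{8}
$$
for every ball $D\subset\mathcal C$ with rational center and radius. Here $\psi_k$ and $\eta_k$ are those belonging to $D$. Put $\mathcal O^*(u)=f(\pi u)y_0$, where $\pi$ is the nearest point projection onto $\mathcal C$ and $\|y_0\|_{\mathcal Y}=1$.

**3. A ball on which the neurons are bounded.** Suppose that (1) represents $\mathcal O^*$ on $\mathcal C$. After choosing finite Borel representatives, the neurons are
$$
h_i(z)(x)=\sigma\big(w_i(x)\cdot z+\mathcal B_i(x)\big),\qquad w_i\in\mathcal Y^N .
$$
They are continuous in $z$ for each $x$. A bounded sequence in $\mathcal Y$ that converges pointwise also converges weakly to the same limit. Therefore the sets $\{z\in\mathcal C:\max_i\|h_i(z)\|_{\mathcal Y}\le M\}$, $M\in\mathbb N$, are closed.

These sets cover $\mathcal C$, so by Baire's theorem one of them contains a rational ball $D$. On $D$, each $h_i$ is bounded and weakly continuous, hence Bochner integrable.

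**4. Cancellation for one neuron.** Fix $h=h_i$ and put $H_k=\int_D\psi_k(z)h(z)\,dz$. By Fubini's theorem, this integral can be evaluated pointwise in $x$. The squared norm of $\mathcal Y$ is equivalent to
$$
\sum_{|\alpha|\le m}\|\partial^\alpha v\|_{L^2(\Omega)}^2+\sum_{|\alpha|=m}\iint_{\Omega\times\Omega}\frac{|\partial^\alpha v(x)-\partial^\alpha v(x')|^2}{|x-x'|^{d+2\vartheta}}\,dx\,dx',
$$
where the second sum is omitted if $\vartheta=0$.

Let $\partial_\tau^\alpha$ be the iterated difference quotient with step $\tau$. It involves at most $2^m$ point values. Thus both $\partial_\tau^\alpha h(z)(x)$ and $\partial_\tau^\alpha h(z)(x)-\partial_\tau^\alpha h(z)(x')$ depend on at most $N-1$ linear functionals of $z$. By (7),
$$
|\partial_\tau^\alpha H_k(x)|^2\le\eta_k^2\int_D|\partial_\tau^\alpha h(z)(x)|^2\,dz,
$$
and the same inequality holds for the difference of the values at $x$ and $x'$.

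Integrate the first inequality over $\Omega'\Subset\Omega$. Integrate the second against $|x-x'|^{-d-2\vartheta}$ over all $x,x'\in\Omega'$ with $|x-x'|>\delta$. For $v\in\mathcal Y$, the quotients $\partial_\tau^\alpha v$ converge to $\partial^\alpha v$ in $L^2(\Omega')$, and for small $\tau$ their norms are at most $\|\partial^\alpha v\|_{L^2(\Omega)}$. Dominated convergence in $z$ therefore allows $\tau\to0$. Letting $\delta\to0$ and $\Omega'\uparrow\Omega$, we obtain
$$
\|H_k\|_{\mathcal Y}^2\le C\eta_k^2\int_D\|h(z)\|_{\mathcal Y}^2\,dz\le CM^2|D|\,\eta_k^2 .
$$

**5. Contradiction.** Applying $\mathcal A_i$ and summing over $i$ gives $|\int_Df\psi_k|\le C'\eta_k$ for all $k$. This contradicts (8). ∎

## Appendix B. Proofs of the lemmas in Section 4

We start with an almost orthogonality estimate. Suppose that $\nu_{j+1}\ge2\nu_j>0$ and $\|f_j\|_{t\pm1}\le A\nu_j^{\pm1}$. For $i\le j$,
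$$
|(f_i,f_j)_{H^t}|\le\|f_i\|_{t+1}\|f_j\|_{t-1}\le A^22^{i-j}.
$$
The Gram matrix thus has absolute row sums at most $3A^2$, and
$$
\Big\|\sum_jz_jf_j\Big\|_t\le\sqrt3\,A|z|\qquad(z\in\ell^2). \tag{9}
$$
By (S2), the case $t=r$ gives the first bound in (5). The case $t=-r$ gives the second by duality, since $|\int_\Omega v\beta|\le\|v\|_{\mathcal Y}\|\beta\|_{-r}$ for $\beta\in C_c^\infty(\Omega)$.

### B.1 Proof of Lemma 4.1

The constants $C$ in this proof do not depend on $\gamma,Q,\delta,\nu_0$.

**1. Oscillating profiles.** Fix an integer $m\ge r+1$ and a nonzero $\zeta\in C_c^\infty(B(0,1))$. For real $N\ge1$, put
$$
\omega_N=N^{-m}\partial_1^m\big(\zeta(x)\sin Nx_1\big).
$$
Scale $\zeta$ so that $\|\omega_N\|_{L^\infty}\le1$ for all $N\ge1$. Since $\|\omega_N\|_0^2\to\|\zeta\|_0^2/2$, there are $N_0\ge1$ and $c_1>0$ with $\|\omega_N\|_0\ge c_1$ for $N\ge N_0$.

For an amplitude $\alpha\in(0,1]$ and a radius $R\in(0,1]$, define
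$$
\nu=(\alpha R^{d/2})^{-1/r},\qquad N=R\nu,\qquad b_0(x)=\alpha\,\omega_N(x/R),\qquad \beta_0=b_0/\|b_0\|_0^2 .
$$
Steps 4 and 5 will ensure $N\ge N_0$, so that $\nu\ge1/R\ge1$.

We have $b_0=\alpha\nu^{-m}\partial_1^m(\zeta(x/R)\sin\nu x_1)$. The function being differentiated has $H^k$ norm at most $CR^{d/2}\nu^k$ for $k=0$ and $k=2m$. Thus $\|b_0\|_{\pm m}\le C\nu^{\pm m-r}$. Also $\|b_0\|_0\ge c_1\alpha R^{d/2}=c_1\nu^{-r}$. Interpolation gives
$$
\|b_0\|_t\le C\nu^{t-r},\qquad\|\beta_0\|_t\le C\nu^{t+r}\qquad(|t|\le m). \tag{10}
$$
Moreover,
$$
\|b_0\|_{L^\infty}\le\alpha,\qquad\|\beta_0\|_{L^1}\le C/\alpha,\qquad\int\beta_0=0,\qquad\int b_0\beta_0=\int|b_0\beta_0|=1. \tag{11}
$$

**2. Measuring a slope.** For $|z|\le1$, put $D(p,z)=\int\sigma(p+zb_0)\beta_0$. Subtracting $\sigma(p)$ in the integrand and using (11), we get
$$
|D(p,z)|\le\operatorname{Lip}(\sigma;[p-1,p+1])\,|z|. \tag{12}
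$$

In case (a), fix points $p_\pm$ where $\sigma$ has distinct derivatives $\kappa_\pm$. They exist because $\sigma$ is locally Lipschitz and non-affine. In case (b), let $\kappa_+$ and $\kappa_-$ be the right and left derivatives at $c$, and put $p_\pm=c\pm2\alpha$.

In both cases, on $[p_\pm-2\alpha,p_\pm+2\alpha]$ the function $\sigma$ differs from an affine function of slope $\kappa_\pm$ by at most $\alpha e(\alpha)$, where $e(\alpha)\to0$ as $\alpha\to0$. By (11), $|D(p,z)-\kappa_\pm z|\le Ce(\alpha)$ whenever $|p-p_\pm|\le\alpha$. Hence there is $\alpha_\gamma\in(0,N_0^{-r}]$, independent of $R$, such that
$$
|D(p,z)-\kappa_\pm z|\le\tfrac12\gamma|\kappa_+-\kappa_-|\qquad\text{if }\alpha\le\alpha_\gamma,\quad |p-p_\pm|\le\alpha,\quad |z|\le1. \tag{13}
$$

**3. Definition of the switch.** Choose disjoint balls $B(x_\pm,R_0)\subset Q$. Let $\chi\in C_c^\infty(B(0,R_0))$ satisfy $0\le\chi\le1$ and $\chi=1$ on $B(0,R)$. Put $\chi_\pm=\chi(\cdot-x_\pm)$, $\bar p=(p_++p_-)/2$ and $q=(p_+-p_-)/2$. Define
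$$
a=(\bar p-c)(\chi_++\chi_-),\qquad\phi=q(\chi_+-\chi_-),
$$
$$
b=b_0(\cdot-x_+)+b_0(\cdot-x_-),\qquad\beta=\frac{\beta_0(\cdot-x_+)-\beta_0(\cdot-x_-)}{\kappa_+-\kappa_-}.
$$
Then
$$
\Theta(t,z)=\frac{D(\bar p+tq,z)-D(\bar p-tq,z)}{\kappa_+-\kappa_-}.
$$
The numbers $p_\pm$ lie in a fixed bounded interval. Therefore (10)–(13) give (S2), the $L^\infty$ bound in (S1), and (S3) with $\rho=\min(1,\alpha/|q|)$.

It remains to choose $\alpha\le\alpha_\gamma$, $\chi$ and $R$ so that $\rho$ depends only on $\gamma$ and
$$
\|a\|_r+\|\phi\|_r\le\delta,\qquad N\ge N_0,\qquad\nu\ge\nu_0. \tag{14}
$$

**4. Parameters in case (a).** Take $\alpha=\alpha_\gamma$. Since $q$ is fixed, $\rho$ depends only on $\gamma$. Fix $\chi_0\in C_c^\infty(B(0,1))$ with $0\le\chi_0\le1$ and $\chi_0=1$ near $0$. Choose $k_0\ge0$ with $2^{-k_0}\le R_0$, and put
$$
\chi=\frac1n\sum_{k=k_0+1}^{k_0+n}\chi_0(2^k\,\cdot).
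$$
For $t\ge0$, scaling and $r\le d/2$ give $\|\chi_0(2^k\cdot)\|_t\le2^{k(t-r)}\|\chi_0\|_t$. Using this with $t=r\pm1$ in (9), we get $\|\chi\|_r\le C/\sqrt n$. A large $n$ gives the first condition in (14).

Now take $R$ so small that $\chi=1$ on $B(0,R)$ and $\nu\ge\nu_0$. Finally, $N=\alpha^{-1/r}R^{1-d/(2r)}\ge\alpha_\gamma^{-1/r}\ge N_0$.

**5. Parameters in case (b).** Here $a=0$, $q=2\alpha$ and $\rho=1/2$. Fix any $\chi$ and $R$ as in Step 3. As $\alpha\to0$, we have $\|\phi\|_r\to0$ and $N,\nu\to\infty$. So (14) holds for small $\alpha\le\alpha_\gamma$. ∎

### B.2 Proof of Lemma 4.2

Choose pairwise disjoint balls $Q_j,Q_j'\subset\Omega$ for $j\ge1$.

**1. Coordinates.** Choose a lacunary sequence of switches, the $j$-th lying in $Q_j$ and having $\gamma=\delta=2^{-j}$. Put
$$
v_j(u)=a_j+\phi_j+u_jb_j,\qquad Tv=\Big(\int_\Omega v\beta_j\Big)_j .
$$
By (5) and (S1), $T$ is bounded, and $\sum_jv_j$ is a continuous affine map from $\mathcal X$ to $H^r(\mathbb R^d)$.

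**2. Monomials.** Enumerate all triples $(w,k,n)$, where $w$ lies in a countable dense subset of $\mathbb B$ and $k\ge0$, $n\ge1$ are integers. Consider the $j$-th triple.

Choose $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on a ball $B$ around $0$, and points $x^0,\dots,x^k$, such that the functions $\chi(\cdot-x^l)$ have disjoint supports in $Q_j'$. Put
$$
v_j'(u)(x)=\sum_{l=0}^k\chi(x-x^l)\big[\eta\,(x_1-x_1^l)+l\tau\,(u,w)\big].
$$
First choose $\eta>0$ so that $v_j'(0)$ has norm at most $2^{-j}$ in both $H^r$ and $L^\infty$.

By the choice of $c$, the distribution $\partial_1^k[\sigma(c+\eta x_1)]$ does not vanish on $B$. Hence there is $\psi\in C_c^\infty(B)$ for which the smooth function
$$
G(t)=\int\sigma(c+t+\eta x_1)\psi(x)\,dx
$$
satisfies $G^{(k)}(0)=1$. Now choose $\tau>0$ so small that the linear part of $v_j'$ has norm at most $2^{-j}$ into both $H^r$ and $L^\infty$, and that
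$$
\Big|\tau^{-k}\sum_{l=0}^k(-1)^{k-l}\binom klG(l\tau t)-t^k\Big|\le\frac1n\qquad(|t|\le1). \tag{15}
$$
The latter is possible by Taylor's theorem.

**3. The first layer.** Define
$$
\mathcal W^1u+\mathcal B^1=c+\sum_jv_j(u)+\sum_jv_j'(u).
$$
This is a continuous affine map into $\mathcal Y$. The terms of the two sums have disjoint supports, so the map is uniformly bounded in $L^\infty$ on $\mathbb B$. Thus $h(u)\in\mathcal Y$ by Assumption 3.2. We have $\xi_j(u)=\Theta_j(1,u_j)$, which proves (H1).

For the $j$-th triple,
$$
\int_\Omega h(u)\,\psi(\cdot-x^l)\,dx=G\big(l\tau(u,w)\big),
$$
which is weakly continuous in $u$. By (15), the uniform closure on $\mathbb B$ of the span of all these functions contains $(u,w)^k$ for every $w\in\mathbb B$ and $k\ge0$. By polarization, it contains the unital algebra generated by the continuous linear functionals. The Stone–Weierstrass theorem on $\mathcal C$, with its weak topology, gives (H2). ∎

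### B.3 Proof of Lemma 4.3

Identify $E$ isometrically with $\mathbb R^m$. Let $S=\{\pm1\}^n\times\{\pm1\}^m$, and let $\mathbb E$ denote the average over $(\theta,\theta')\in S$.

**1. Bounded coefficients.** For $p\in\mathbb R^n$, we have $\mathbb E(\theta\cdot p)^2=|p|^2$ and $\mathbb E(\theta\cdot p)^4\le3|p|^4$. Hölder's inequality then gives Khintchine's bound $\mathbb E|\theta\cdot p|\ge|p|/\sqrt3$. The compact convex set
$$
\big\{3\mu\,\mathbb E[\tau_{\theta,\theta'}(\theta\cdot p)\theta']:\tau\in[-1,1]^S\big\}\subset\mathbb R^m
$$
has support function $w\mapsto3\mu\,\mathbb E|\theta\cdot p|\;\mathbb E|\theta'\cdot w|\ge\mu|p||w|$. It therefore contains the closed ball of radius $\mu|p|$ around $0$.

Taking $p=g(u)$, we find for each $u$ a vector $\tau$ that produces $f(u)$ exactly. The same $\tau$ has error below $\epsilon/3$ on a weak neighborhood of $u$ in $\mathcal C$. A finite partition of unity yields a weakly continuous $\tau:\mathcal C\to[-1,1]^S$ with
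$$
\big|f(u)-3\mu\,\mathbb E[\tau_{\theta,\theta'}(u)(\theta\cdot g(u))\theta']\big|\le\epsilon/3. \tag{16}
$$

**2. Coefficients that are mostly signs.** Choose an integer $J$ with $3\mu(C_0+1)/\sqrt J\le\epsilon/3$, and put $I=S\times\{1,\dots,J\}$. For $i=(\theta,\theta',k)$, define
$$
(Up)_i=|I|^{-1/2}\,\theta\cdot p,\qquad Vz=3\mu|I|^{-1/2}\sum_{i=(\theta,\theta',k)}z_i\theta',
$$
$$
t_i(u)=\operatorname{clip}\big(J\tau_{\theta,\theta'}(u)+J+1-2k\big),
$$
where $\operatorname{clip}$ is the projection onto $[-1,1]$. The map $U$ is an isometry. The map $V$ is $3\mu$ times the adjoint of an isometry, so $\|V\|\le3\mu$.

For fixed $u,\theta,\theta'$, the average of $t_i(u)$ over $k$ is $\tau_{\theta,\theta'}(u)$, and at most one $k$ has $|t_i(u)|<1$. Write $z=Ug(u)$ and $I_u=\{i:|t_i(u)|<1\}$. Since $|z|\le1$ and $z_i$ does not depend on $k$, we obtain from (16) that
$$
\big|f(u)-V(t_i(u)z_i)_i\big|\le\epsilon/3,\qquad\sum_{i\in I_u}z_i^2\le\frac1J. \tag{17}
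$$

**3. Choice of the switches.** Make the following choices in order.

- Choose $\gamma>0$ with $3\mu\gamma|I|^{1/2}\le\epsilon/3$, and let $\rho=\rho(\gamma)$.
- By (H2), choose $\lambda_i$ such that $\lambda_i\circ h$ is weakly continuous and $|\lambda_i\circ h-t_i|\le\rho$ on $\mathcal C$. In particular, $|\lambda_i\circ h|\le2$.
- Put $\delta=\epsilon/\sum_i(1+\|\lambda_i\|)$.
- By Lemma 4.1, choose a lacunary family of switches with these $\gamma$ and $\delta$, in disjoint balls inside $Q$ and with frequencies at least $\nu_0$.

Then $\sum_i(\|a_i\|_r+\|\lambda_i\|\|\phi_i\|_r)\le\epsilon$, and the function (6) is weakly continuous.

**4. The error.** By (S3),
$$
\big|\Theta_i(\lambda_i(h(u)),z_i)-t_i(u)z_i\big|\le\begin{cases}\gamma,&i\notin I_u,\\(C_0+1)|z_i|,&i\in I_u.\end{cases}
$$
Together with (17), this gives
$$
|f(u)-\tilde f(u)|\le\frac\epsilon3+3\mu\Big(\gamma|I|^{1/2}+\frac{C_0+1}{\sqrt J}\Big)\le\epsilon .\qquad∎
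$$

## Appendix C. Proof of Theorem 3.4

Take $\mathcal W^1,\mathcal B^1,T,h,\xi$ from Lemma 4.2, and write $F=\mathcal O^*$. If $F=0$, take the remaining weights and bias to be zero. Otherwise, by rescaling $\mathcal W^3$, we may assume that $\sup_{\mathcal C}\|F\|+\Lambda=1$.

The weak topology of $\mathcal C$ is compact and metrizable, so $F$ is weak-to-weak continuous. Let $P_n$ be the orthogonal projection onto the span of $e_1,\dots,e_n$. Let $\Pi_m$ be the corresponding projections for an orthonormal basis of $\mathcal Y$. Put $P_0=0$ and $\Pi_0=0$.

**1. Input tails control output tails.** We claim that for all $n\ge0$ and $\epsilon>0$, every sufficiently large $m$ satisfies
$$
\|(\mathrm{Id}-\Pi_m)F(u)\|<\|(\mathrm{Id}-P_n)u\|+\epsilon\qquad(u\in\mathcal C). \tag{18}
$$
Suppose that (18) fails at a point $u^{(m)}$ for infinitely many $m$. Along a subsequence, $u^{(m)}\rightharpoonup u\in\mathcal C$ and $\|u^{(m)}-u\|\to\kappa$ for some $\kappa\ge0$. Since $(\mathrm{Id}-\Pi_m)F(u)\to0$ and $\Lambda\le1$, condition (3) gives
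$$
\limsup_m\|(\mathrm{Id}-\Pi_m)F(u^{(m)})\|\le\kappa .
$$
On the other hand, $P_n(u^{(m)}-u)\to0$, and weak convergence gives
$$
\|(\mathrm{Id}-P_n)u^{(m)}\|^2\to\kappa^2+\|(\mathrm{Id}-P_n)u\|^2\ge\kappa^2 .
$$
The failure of (18) now yields $\kappa\ge\kappa+\epsilon$, a contradiction.

**2. Decomposition into blocks.** We construct strictly increasing integer sequences $(n_k)$ and $(m_k)$, starting from $n_0=m_0=0$ and $n_1=1$, such that
$$
\|(\mathrm{Id}-\Pi_{m_k})F(u)\|<\|(\mathrm{Id}-P_{n_k})u\|+2^{1-k}\qquad(u\in\mathcal C). \tag{19}
$$
This holds for $k=0$ because $\|F\|\le1$. Suppose that it holds for $k$ and that $n_{k+1}$ is known. By Step 1, choose $m_{k+1}>m_k$ so that it holds for $k+1$. Put
$$
f_k=(\Pi_{m_{k+1}}-\Pi_{m_k})F,\qquad E_k=(\Pi_{m_{k+1}}-\Pi_{m_k})\mathcal Y .
$$
The sets $\{u\in\mathcal C:\|f_k(u)\|<\|(P_n-P_{n_k})u\|+2^{1-k}\}$, for $n>n_{k+1}$, are weakly open in $\mathcal C$ and increase with $n$. They cover $\mathcal C$ by (19). Hence one of them equals $\mathcal C$, and we call its index $n_{k+2}$. This completes the induction.

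Let $N_k=\{n_k+1,\dots,n_{k+2}\}$. Each positive integer lies in at most two of these sets. Define the weakly continuous map
$$
g_k(u)=\tfrac13\big(\xi_{N_k}(u),\,2^{-k}\big),\qquad\text{where }\xi_{N_k}=(\xi_j)_{j\in N_k}.
$$
Since $n_k\ge k$, (H1) gives $|\xi_{N_k}(u)-(u_j)_{j\in N_k}|\le2^{-k}$. Therefore
$$
|g_k(u)|\le\tfrac{\sqrt5}3\le1,\qquad\|f_k(u)\|\le|\xi_{N_k}(u)|+3\cdot2^{-k}\le10\,|g_k(u)|.
$$

**3. Approximation of all blocks.** Choose pairwise disjoint balls $Q_k,Q_k'\subset\Omega$ for $k\ge0$. They belong to the second neuron and are unrelated to the balls of Appendix B.2.

Apply Lemma 4.3 to $(g_k,f_k)$ in $Q_k$, with $E=E_k$, $\mu=10$ and $\epsilon=2^{-k-1}$. Choose the frequencies successively so that all these switches form one lacunary sequence. We obtain $I_k,U_k,V_k,\tilde f_k$, with $\|V_k\|\le30$.

The series $\mathcal R_0=\sum_k(f_k-\tilde f_k)$ converges uniformly. Thus $\mathcal R_0$ is weak-to-norm continuous, and $\|\mathcal R_0\|\le1$ on $\mathcal C$. Since $\sum_kf_k(u)=F(u)$,
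$$
F(u)=\sum_k\tilde f_k(u)+\mathcal R_0(u). \tag{20}
$$

**4. Removal of the residual.** Suppose that $\mathcal R_k$ is weak-to-norm continuous and $\|\mathcal R_k\|\le4^{-k}$ on $\mathcal C$. Its range is norm compact. Hence some $m$ satisfies $\|(\mathrm{Id}-\Pi_m)\mathcal R_k\|\le4^{-k}/8$ on $\mathcal C$.

Apply Lemma 4.3 in $Q_k'$ to $f=\Pi_m\mathcal R_k$ and the constant scalar $g=2^{-k}$, with $\mu=2^{-k}$ and $\epsilon=4^{-k}/8$. We obtain $I_k',U_k',V_k',\tilde f_k'$, with $\|V_k'\|\le3\cdot2^{-k}$. The new residual $\mathcal R_{k+1}=\mathcal R_k-\tilde f_k'$ is weak-to-norm continuous and has norm at most $4^{-k-1}$.

Continue by induction, choosing the switches so that they form a second lacunary sequence. Then $\mathcal R_0=\sum_k\tilde f_k'$, and (20) becomes
$$
F(u)=\sum_k\tilde f_k(u)+\sum_k\tilde f_k'(u)\qquad(u\in\mathcal C). \tag{21}
$$

**5. The second layer.** Let $\mathcal I$ be the disjoint union of all $I_k$ and $I_k'$. Define an affine map $Z:\mathcal Y\to\ell^2(\mathcal I)$ by
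$$
Z(v)|_{I_k}=\tfrac13U_k\big((Tv)_{N_k},2^{-k}\big),\qquad Z(v)|_{I_k'}=U_k'(2^{-k}).
$$
The maps $U_k,U_k'$ are isometries, and each index lies in at most two sets $N_k$. Hence the linear part of $Z$ has norm at most $\|T\|$, and $|Z(0)|\le2$. Put
$$
\mathcal W^2v+\mathcal B^2=c+\sum_{i\in\mathcal I}\big(a_i+\lambda_i(v)\phi_i+Z_i(v)b_i\big).
$$
The values of $\epsilon$ in Steps 3 and 4 sum to less than $2$, so $\sum_i(\|a_i\|_r+\|\lambda_i\|\|\phi_i\|_r)\le2$. Applying (5) to each of the two lacunary sequences, we see that the series converges in $\mathcal Y$ and that
$$
\|\mathcal W^2\|\le2+4C_0\|T\|,\qquad\|\mathcal B^2\|_{\mathcal Y}\le\|c\|_{\mathcal Y}+2+8C_0 .
$$

Let $u\in\mathcal C$ and $v=h(u)$. Then $|\lambda_i(v)|\le2$ and $|Z_i(v)|\le1$. The switches lie in disjoint balls, so $\|\mathcal W^2v+\mathcal B^2\|_{L^\infty}\le|c|+2C_0$. By Assumption 3.2, $h^2(u)=\sigma(\mathcal W^2h(u)+\mathcal B^2)$ belongs to $\mathcal Y$. Disjointness also gives
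$$
\int_\Omega h^2(u)\beta_i\,dx=\Theta_i\big(\lambda_i(h(u)),Z_i(h(u))\big)\qquad(i\in\mathcal I). \tag{22}
$$

**6. The output layer.** Define
$$
\mathcal W^3v=\sum_kV_k\Big(\int_\Omega v\beta_i\Big)_{i\in I_k}+\sum_kV_k'\Big(\int_\Omega v\beta_i\Big)_{i\in I_k'} .
$$
The maps $V_k$ have norm at most $30$ and take values in the mutually orthogonal spaces $E_k$. Moreover, $\sum_k\|V_k'\|\le6$. By (5), both series converge and $\|\mathcal W^3\|\le72C_0$.

Finally, (22), (6) and (21) give $\mathcal W^3h^2(u)=F(u)$ for every $u\in\mathcal C$. ∎

## Appendix D. Proofs of Theorems 3.5 and 3.6

### D.1 Composition estimates

We use three standard facts.

- **Extension** (Stein, 1970, Chapter VI). There is one linear extension operator $\mathsf E$ that is bounded from $W^{k,p}(\Omega)$ to $W^{k,p}(\mathbb R^d)$ for all integers $k\ge0$ and all $1\le p\le\infty$. By interpolation, it is also bounded on $H^r$.
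- **Chain rule** (see Marcus and Mizel, 1979). If $g$ is Lipschitz and $v\in H^1(\Omega)$, then $g(v)\in H^1(\Omega)$ and $\nabla g(v)=g'(v)\nabla v$ almost everywhere. Any Borel representative of $g'$ may be used, since $\nabla v=0$ almost everywhere on the preimage of a null set.
- **Moser's inequality** (Moser, 1966). Let $m\ge1$ be an integer, let $g\in C^m(\mathbb R)$ with $g(0)=0$, and let $v\in H^m(\mathbb R^d)$ with $\|v\|_{L^\infty}\le M$. Then $\|g(v)\|_m\le C(d,m,M)\|g\|_{C^m[-M,M]}\|v\|_m$.

For an integer $m>r$ and $0<t,\tau\le1$, put
$$
K(t,v)=\inf_{w\in H^m}\big(\|v-w\|_0+t^m\|w\|_m\big),\qquad[v]_\tau^2=\int_0^\tau t^{-2r}K(t,v)^2\,\frac{dt}t .
$$
Each $[\cdot]_\tau$ is a seminorm, and $[\cdot]_1$ is equivalent to $\|\cdot\|_r$ by real interpolation. Since $K(t,v)\le\|v\|_0$, every $v\in H^r(\mathbb R^d)$ satisfies
$$
[v]_\tau\le C\|v\|_r,\qquad\|v\|_r\le C[v]_\tau+C_\tau\|v\|_0,\qquad\lim_{\tau\to0}[v]_\tau=0, \tag{23}
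$$
where $C$ does not depend on $\tau$.

Let $S_t$ be convolution with $t^{-d}\varphi(\cdot/t)$, where $\varphi$ is real and $\hat\varphi\in C_c^\infty$ equals $1$ near $0$. By Plancherel's theorem, $S_t$ is uniformly bounded on $L^2$ and on $H^m$, and
$$
\|\mathrm{Id}-S_t\|_{H^m\to L^2}\le Ct^m,\qquad\|S_t\|_{L^2\to H^m}\le Ct^{-m}.
$$
It follows that $\|v-S_tv\|_0+t^m\|S_tv\|_m\le CK(t,v)$.

If $\|v\|_{L^\infty}\le M$, then $\|S_tv\|_{L^\infty}\le M':=\|\varphi\|_{L^1}M$, and $M'\ge M$. Let $g\in C^m$ with $g(0)=0$. Using $w=g(S_tv)$ in the definition of $K(t,g(v))$ and applying Moser's inequality, we obtain
$$
[g(v)]_\tau\le C_M\|g\|_{C^m[-M',M']}\,[v]_\tau . \tag{24}
$$
Consequently, for every integer $m\ge r$,
$$
\|g(v)\|_r\le C_M\|g\|_{C^m[-M',M']}\,\|v\|_r . \tag{25}
$$
The case $m=r$ is Moser's inequality itself. Applying (25) to $g=\sigma-\sigma(0)$ and $\mathsf Ev$ shows that every $\sigma\in C^{\lceil r\rceil}$ maps $\mathcal Y\cap L^\infty$ into $\mathcal Y$.

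### D.2 Proof of Theorem 3.5

**1. Reduction to one activation.** Continuous affine maps have property (3), and the property is preserved by compositions and finite products. So let $v_n\rightharpoonup v$ in $\mathcal Y$, with a common $L^\infty$ bound $M$ in case 2. It suffices to show that $\sigma(v_n)\rightharpoonup\sigma(v)$ and
$$
\limsup_n\|\sigma(v_n)-\sigma(v)\|_{\mathcal Y}\le C\limsup_n\|v_n-v\|_{\mathcal Y}, \tag{26}
$$
with $C$ independent of the sequence.

By Rellich's theorem, $v_n\to v$ in $L^2$, and hence $\sigma(v_n)\to\sigma(v)$ in $L^2$. The sequence $\sigma(v_n)$ is bounded in $\mathcal Y$, by the chain rule or by (25). This proves the weak convergence.

**2. Case 1.** We compare gradient norms, in the spirit of the continuity theorem of Marcus and Mizel (1979). Let $\kappa$ be the Lipschitz constant of $\sigma$, and put
$$
\tilde\sigma(t)=\int_0^t\sqrt{\kappa^2-\sigma'(p)^2}\,dp .
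$$
With all norms in $L^2(\Omega)$, the chain rule gives
$$
\|\nabla\sigma(w)\|^2+\|\nabla\tilde\sigma(w)\|^2=\kappa^2\|\nabla w\|^2\qquad(w\in H^1(\Omega)).
$$
Step 1 also applies to $\tilde\sigma$, so all three gradients converge weakly along $w=v_n$. In a Hilbert space, $f_n\rightharpoonup f$ implies $\|f_n-f\|^2=\|f_n\|^2-\|f\|^2+o(1)$. Therefore
$$
\|\nabla(\sigma(v_n)-\sigma(v))\|^2+\|\nabla(\tilde\sigma(v_n)-\tilde\sigma(v))\|^2=\kappa^2\|\nabla(v_n-v)\|^2+o(1),
$$
which implies (26).

**3. Case 2.** Take $m=\lfloor r\rfloor+1$, $g=\sigma-\sigma(0)$, $w_n=\mathsf Ev_n$ and $w=\mathsf Ev$. These extensions have a common $L^\infty$ bound, and $g(w_n)\to g(w)$ in $L^2(\mathbb R^d)$. By (23) and (24),
$$
\limsup_n\|g(w_n)-g(w)\|_r\le C\limsup_n\big([w_n]_\tau+[w]_\tau\big)\le C'\limsup_n\|w_n-w\|_r+2C[w]_\tau .
$$
The constants do not depend on $\tau$. Letting $\tau\to0$ proves (26). ∎

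### D.3 Proof of Theorem 3.6

**1. Uniform continuity of the activation.** For $r>d/2$, the space $\mathcal Y$ embeds in $L^\infty$ and multiplication is bounded on it. For each polynomial $p$, the map $v\mapsto p(v)$ is therefore bounded and Lipschitz on balls of $\mathcal Y$.

Polynomials are dense in $C^{\lceil r\rceil}[-M',M']$. Apply (25) to $g=\sigma-p-(\sigma-p)(0)$ and $\mathsf Ev$. It shows that, on each ball of $\mathcal Y$, the map $v\mapsto\sigma(v)$ is a uniform limit of such polynomial maps. Hence it is bounded and uniformly continuous on balls.

**2. Countably many equicontinuous classes.** Let $\mathcal N_n$ consist of the networks (2) whose depth, widths, weight norms and bias norms are all at most $n$. Every network lies in some $\mathcal N_n$. By Step 1 and induction over the layers, each $\mathcal N_n$ is equicontinuous on $\mathcal C$.

**3. A target outside every class.** Let $u^{(0)}$ be an accumulation point of $\mathcal C$. Choose distinct points $u^{(n)}\in\mathcal C\setminus\{u^{(0)}\}$ converging to $u^{(0)}$ such that
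$$
\|\mathcal O(u^{(n)})-\mathcal O(u^{(0)})\|_{\mathcal Y}\le\frac1{2n}\qquad\text{for all }\mathcal O\in\mathcal N_n .
$$
By Tietze's theorem, there is a continuous $f:\mathcal X\to\mathbb R$ with $f(u^{(0)})=0$ and $f(u^{(n)})=1/n$. For a unit vector $y_0\in\mathcal Y$, the operator $u\mapsto f(u)y_0$ agrees on $\mathcal C$ with no member of any $\mathcal N_n$. ∎
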